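# Geometrically designed regression splines under Gaussian noise: A sharp limit to spatial adaptation at kinks and cusps

Claude

*Autonomous unpublished manuscript*

## Summary

The GeDS method of Kaishev, Dimitrova, Haberman and Verrall fits a variable knot spline in two stages. Stage A grows a linear spline by inserting knots into clusters of residuals of equal sign. Stage B converts these knots into those of a smoother spline. We determine how much can be gained by improving stage B and the tuning of the method, for $N$ equally spaced design points and independent Gaussian errors of fixed variance.

Suppose that the regression function is continuous and has an interior singularity of type $|x-x_0|^\alpha$, $0<\alpha\le 3/2$. We prove that the mean square error is at least $N^{-(2\alpha+1)/(2\alpha+2)-o(1)}$ in probability. This holds for every fixed spline order, every stopping rule, and every choice of knots obeying the constraints of stage B, even one made with knowledge of the function. Under a matching smoothness condition the exponent is attained, as it is by equally spaced knots. For a broken line with one kink the best rate of GeDS is thus $N^{-3/4+o(1)}$, whereas one freely fitted knot gives $O(N^{-1}\log N)$.

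The reason is that the first $N^\kappa$ knots, for $0<\kappa<1/2$, are placed at rare patterns of the noise. It also follows that the global mesh ratio of these knots tends to infinity.

**Keywords:** spline regression, variable knot splines, spatial adaptation, longest runs, mesh ratio, lower bounds

## 1. Introduction.

Consider the estimation of a bounded function $f$ on $[0,1]$ from the observations

$$y_i=f(x_i)+\sigma\epsilon_i,\qquad x_i=\frac{i-1}{N-1},\qquad i=1,\dots,N, \tag{1}$$

where $\sigma>0$ and the $\epsilon_i$ are independent standard normal variables. The estimate $\hat f$ is a least squares (LS) spline of order $n\ge2$ (degree $n-1$), and its accuracy is measured by

$$\mathrm{MSE}=\frac1N\sum_{i=1}^N\bigl(\hat f(x_i)-f(x_i)\bigr)^2 .$$

The main reason to let the knots vary is that they can gather where $f$ is irregular. Rice (1969) showed that $k$ suitably graded knots approximate a power singularity with error $O(k^{-n})$, as if the function were smooth. Statistical procedures which aim at such spatial adaptation include those of Donoho and Johnstone (1994), Luo and Wahba (1997) and Zhou and Shen (2001). When $f$ is itself a spline with a fixed number of unknown knots, the minimax rate is within a logarithmic factor of $1/N$ (see Shen, Han and Han 2020).

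Kaishev et al. (2006a, 2006b) proposed a fast geometric alternative, called GeDS, which was developed further by Kaishev et al. (2016) and Dimitrova et al. (2023). In Kaishev et al. (2006b), the knots of stage B are defined by a constrained minimization problem, which is solved approximately by averaging. The resulting error is bounded in terms of the largest gap between the knots of stage A, and simulations show good fits to spatially inhomogeneous functions. The accompanying asymptotic theory rests on the assertion that the knots have a global mesh ratio which is bounded in probability. To our knowledge, the rate of convergence of GeDS at a singularity has not been determined. Less favourable simulations, for additive models, are reported by Carrizosa, Guerrero and Durbán (2026).

Our aim is to find the exponent of the best rate which any version of stage B can deliver. This requires an analysis of the random, data dependent iteration of stage A. The closest earlier work of which we are aware is that of Davies and Kovac (2001), who found slow convergence for a different estimator based on runs of residual signs. The underlying scale of long runs is that of Erdős and Rényi (1970). Our proofs also adapt the diagonal dominance argument of Ciesielski (1963), the functional of de Boor and Fix (1973), and the transience of Brownian motion paired with its integral (McKean 1963). The forms of these ideas that we need are proved below.

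Section 2 specifies the procedures covered. Section 3 describes the knots of stage A, and Section 4 gives the lower bound and shows that its exponent is attained. Section 5 discusses the scope of the results. All theorems and corollaries are proved in the Appendix.

## 2. The two stages of GeDS.

Throughout, $f$, $\sigma$ and $n$ are fixed, and "w.h.p." means with probability tending to one as $N\to\infty$. We write $\|f\|$ for the uniform norm and $\omega(f;h)$ for the modulus of continuity. Thus $\omega(f;0+)=0$ exactly when $f$ is continuous.

**Stage A.** Start from the empty set of internal knots $\Delta_0$. Given $\Delta_l$, compute the LS linear spline and its residuals $e_i$. A *cluster* is a maximal set of consecutive indices whose residuals have the same sign, zero being counted as positive. Its *span* is the closed interval between its extreme design points. Let $\rho$ be the length of the span and $m$ the absolute value of the mean residual. The weight of the cluster is

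$$\beta\,m/m_{\max}+(1-\beta)\,\rho/\rho_{\max},$$

where $\beta\in[0,1]$ and the maxima are over all clusters. GeDS takes the heaviest cluster whose span contains no knot, and inserts a knot at the point $\sum e_ix_i/\sum e_i$ of that cluster (Kaishev et al. 2006a, 2016).

We use only the following two properties.

* **(A1)** At each step the weights have the form $am+a'\rho$, where $a,a'\ge0$ are not both zero. These coefficients may depend arbitrarily on the data and on the step.
* **(A2)** The new knot is a point of $(0,1)$ in the span of a heaviest cluster among those whose spans contain no knot.

Clusters which come within $\log N$ design points of a knot or an end point may also be excluded at will, for example to keep the design matrix of full rank. We let the iteration run for as long as it can, so that all stopping rules, and all values of the threshold $\alpha_{\rm exit}$, are covered. Write

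$$\Delta_l=\{\delta_1<\dots<\delta_l\},\qquad \delta_0=0,\quad\delta_{l+1}=1,\qquad H_l=\max_j(\delta_{j+1}-\delta_j).$$

**Stage B.** For $l\ge n-2$, choose $k=l-n+2$ internal knots $\tau_1<\dots<\tau_k$ with

$$\delta_j\le\tau_j\le\delta_{j+n-2},\qquad j=1,\dots,k, \tag{2}$$

and compute the LS spline of order $n$ on them. We call such knots *admissible*. Condition (2) is the constraint in problem (10) and Theorem 1 of Kaishev et al. (2006b), with equality allowed. It covers their optimal knots and their averaged knots $\tau_j=(\delta_j+\dots+\delta_{j+n-2})/(n-1)$. For $n=2$ it returns the fit of stage A.

Define

$$R_N=\inf\ \mathrm{MSE},$$

where the infimum is over all $l$ reached in stage A and all admissible knots. It is taken separately for each sample, with $f$ known. No rule for stopping stage A or for choosing admissible knots can have an error below $R_N$.

## 3. The location of the knots of stage A.

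The following theorem shows that the gap around any given point is, up to a factor $N^{o(1)}$, as long as the largest gap. This is so even at a point where $f$ is singular.

**Theorem 1.** *Let $K,\gamma>0$, $0<\kappa<1/2$ and an integer $r\ge1$ be given. There is $\omega_0>0$, depending only on these numbers, with the following property. Suppose that $\|f\|\le K\sigma$ and $\omega(f;0+)\le\omega_0\sigma$, and fix $x_0\in[0,1]$. Then w.h.p. stage A reaches $\lfloor N^\kappa\rfloor$ knots and, simultaneously for $1\le l\le N^\kappa$,*

$$H_l\le N^\gamma/l, \tag{3}$$

$$\operatorname{dist}(x_0,\Delta_l)\ge N^{-\gamma}/l, \tag{4}$$

$$\min_{1\le j\le l-r}(\delta_{j+r}-\delta_j)\le N^\gamma\,l^{-1-1/r}\qquad\text{if } l>r. \tag{5}$$

*In particular, these conclusions hold for every continuous $f$, at every signal-to-noise ratio.*

The powers of $l$ in (3)–(5) are those of $l$ independent uniform points. Put $\tau_0=0$ and $\tau_{k+1}=1$, and let the global mesh ratio $M^{(r)}$ be the ratio of the largest to the smallest of the differences $\tau_{j+r}-\tau_j$.

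**Corollary 1.1.** *Let $f$ be continuous, and let $\gamma,\kappa,r$ be as in Theorem 1. Then w.h.p., for all $r+n-1\le l\le N^\kappa$ and all admissible knots,*

$$M^{(r)}\ge N^{-\gamma}\,l^{1/(r+n-2)} .$$

For smooth functions, the nearly even spread of the knots is sufficient.

**Corollary 1.2.** *Let $f\in C^n[0,1]$, $\gamma>0$ and $l=\lfloor N^{1/(2n+1)}\rfloor$. Then w.h.p. all admissible knots give $\mathrm{MSE}\le N^{-2n/(2n+1)+\gamma}$.*

**Remark 1.** By Corollary 1.1, the boundedness of the mesh ratio reported in Section 5 of Kaishev et al. (2006b) fails in model (1) when $f$ is continuous and $N^{\kappa'}\le l\le N^\kappa$, with $0<\kappa'\le\kappa<1/2$. This does not show that their confidence intervals are invalid, but in this range they need a different justification.

**Remark 2.** The mechanism can be described informally as follows. If the fit has bias $b\sigma$ along $N^\lambda$ design points, the longest run of residuals there has about $\lambda\log N/(-\log\Phi(|b|))$ terms, where $\Phi$ is the standard normal distribution function. A bias which tends to zero changes this length only by a factor $1+o(1)$. A short interval containing a cusp therefore loses to the much longer region in which the residuals are almost pure noise.

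## 4. The best accuracy attainable in stage B.

We say that $f$ has a *singularity of order* $\alpha\in(0,3/2]$ at $x_0\in(0,1)$ if

$$f(x_0+v)=f(x_0)+c_1v+c_0|v|^\alpha+o(|v|^\alpha)\quad\text{as }v\to0,\qquad c_0\ne0. \tag{6}$$

A kink has order 1, and a cusp has order less than 1.

**Theorem 2.** *Let $f$ be continuous, $0<\alpha\le3/2$ and $\gamma>0$.*

*(i) If $f$ has a singularity of order $\alpha$, then w.h.p.*

$$R_N\ge N^{-\frac{2\alpha+1}{2\alpha+2}-\gamma}.$$

*(ii) Suppose that $f$ is twice continuously differentiable outside a finite nonempty set $Z$, with $|f''(x)|\le C\operatorname{dist}(x,Z)^{\alpha-2}$. Suppose also that near each $z\in Z$ it differs from a linear function by $O(|x-z|^\alpha)$. Then, for $l=\lfloor N^{1/(2\alpha+2)}\rfloor$, w.h.p. all admissible knots give*

$$\mathrm{MSE}\le N^{-\frac{2\alpha+1}{2\alpha+2}+\gamma}.$$

**Corollary 2.1.** *Let $f$ be continuous and consist of finitely many $C^2$ pieces with bounded second derivatives. If $f'$ jumps at an interior point, then for every $n\ge2$*

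$$\log R_N/\log N\to-3/4\quad\text{in probability}.$$

*This applies to $|x-1/2|$ and to the Bumps function in Example 5 of Kaishev et al. (2006b).*

Small discontinuities cause a still greater loss.

**Theorem 3.** *For all $K,\gamma>0$ there is $\omega_0>0$ with the following property. If $\|f\|\le K\sigma$, $\omega(f;0+)\le\omega_0\sigma$, and $f$ has unequal one-sided limits at some $x_0\in(0,1)$, then w.h.p. $R_N\ge N^{-1/2-\gamma}$.*

**Remark 3.** The proof of Theorem 2(ii) uses only the number of knots and the largest gap, so equally spaced knots attain the same exponent. Free knots do better. Let $|\cdot|_2$ be the Euclidean norm over the design points. Let $g$ and $\hat g$ be splines with $k\ge1$ knots each, where $\hat g$ has a residual sum of squares no larger than that of $g$. Then $|\hat g-g|_2^2\le2\langle y-g,\hat g-g\rangle$, and Lemma 3(i) of the Appendix gives, w.h.p.,

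$$|\hat g-f|_2\le3|g-f|_2+C\sigma\sqrt{k\log N}.$$

For $f=|x-x_0|$, a linear spline with one knot fitted by least squares therefore has $\mathrm{MSE}=O_P(N^{-1}\log N)$. For $f=|x-x_0|^\alpha$, the approximation order of Rice (1969) gives $O_P((N^{-1}\log N)^{2n/(2n+1)})$ with a suitable $k$. This exponent tends to 1 as $n$ grows, while the exponent in Theorem 2 does not depend on $n$.

## 5. Discussion and conclusions.

For functions satisfying both parts of Theorem 2, the averaged knots already attain the best exponent available in stage B. Solving the minimization problem of that stage exactly cannot improve it. Neither can raising the order, changing $\beta$ from step to step, or choosing the stopping time perfectly. A better exponent requires giving up (A1), (A2) or (2).

The results concern model (1) and identify exponents only, leaving factors $N^{o(1)}$ undetermined. Since the mechanism works on the scale of $\log N$, they are compatible with good fits at $N=2048$ and a high signal-to-noise ratio. Jumps which are large relative to $\sigma$ are not covered, and the rate in that case remains open.

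## Appendix

We take $\sigma=1$ and $N$ large, and put $L=\log N$ and $D=\lceil L^2\rceil$. Constants $c,C>0$ and $o(1)$ terms may depend on the fixed parameters, but not on the knots or the step. Until the end of the proof of Theorem 1, and in Lemma 3, we rescale $[0,1]$ to $[1,N]$, so that $x_i=i$. The rescaled $f$ is denoted by $F$. It is convenient to extend $(\epsilon_i)$ to an independent standard normal sequence indexed by all integers.

By the Gaussian tail bound and a union bound, w.h.p.

$$\Bigl|\sum_{i\in J}\epsilon_i\Bigr|\le3\sqrt{|J|L}\quad\text{for every set } J\subset[1,N] \text{ of consecutive integers.} \tag{7}$$

**Rare patterns of the noise.** Fix $\lambda\in(1/2,1)$ and $0<\theta<(2\lambda-1)/3$. Put $A=4K+1$ and $\psi(b)=-\log\Phi(b)$. Choose $\eta\in(0,1/2)$ so small that

$$\psi(b+2\eta)\ge(1-\theta/2)\,\psi(b),\qquad -1\le b\le A. \tag{8}$$

Let $\Gamma=\{-\eta,0,\eta,2\eta,\dots\}\cap[-1,A+1]$ and $d(b)=\lceil\lambda L/\psi(b)\rceil$. An index $i\in[1,N]$ is called

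* a *peak* if $\epsilon_i\ge\sqrt{2\lambda L}$ and $\epsilon_{i-1},\epsilon_{i+1}<-A$;
* a *run point* if $\epsilon_j>\eta$ for the $d(-\eta)$ consecutive indices starting at $i$;
* a *candidate* if $|\epsilon_i|\ge\sqrt{2(1-\theta)\lambda L}$, or if, for some $b\in\Gamma$ and $s=\pm1$, we have $s\epsilon_j\ge-b$ for the $\lceil(1-\theta)\lambda L/\psi(b)\rceil$ consecutive indices starting at $i$.

These notions depend on the noise alone, and each involves $O(L)$ neighbouring indices. Moreover,

$$P(i\text{ is a candidate})\le CN^{-(1-\theta)\lambda}=o(N^{\theta-\lambda}). \tag{9}$$

W.h.p. the following statements hold in $[1,N]$.

* **(E1)** Any $D$ consecutive indices include one with $\epsilon_i>A$ and one with $\epsilon_i<-A$.
* **(E2)** For each $b\in\Gamma$ and $s=\pm1$, any interval of length $N/L^3$ contains $d(b)$ consecutive indices with $s\epsilon_i>-b$.
* **(E3)** Any interval of length $N^{\lambda+\theta}$ contains a peak and a run point.
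* **(E4)** There are at most $N^{1-\lambda+\theta}$ candidates. None is within $N^\theta$ of $1$ or $N$, and no two are at a distance in $(D,N^\theta]$.

Indeed, (E1) fails with probability at most $2N\Phi(A)^D$. A block of $D$ indices contains any specified pattern from (E2) or (E3) with probability at least $cN^{-\lambda}/\sqrt L$, and disjoint blocks are independent. A given interval therefore lacks that pattern with probability at most $\exp(-N^c)$, and a union bound applies. Finally, (E4) follows from (9) and Markov's inequality. For its last assertion, independence bounds the expected number of offending pairs by $N^{1+3\theta-2\lambda}\to0$.

Call the connected components of the closed $D$-neighbourhood of the candidates *zones*. By (E4), each zone has length at most $3D$ and lies at distance at least $N^\theta/2$ from the other zones and from $1$ and $N$.

Suppose that all internal knots lie in zones. An interval between consecutive points of $\Delta_l\cup\{1,N\}$ is *short* if both its ends are in the same zone, and *long* otherwise. Long intervals have length at least $N^\theta/2$. The first lemma says that the largest error on them is either small or nearly attained on a very long stretch.

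**Lemma 1.** *Assume (7), (E4), $\|f\|\le K$ and $\omega(f;0+)\le\eta/8$. Let $g$ be an LS linear spline whose internal knots lie in zones, and let $B$ be the supremum of $|F-g|$ over the long intervals. Then $B<A$. If $B>\eta$, there are a sign $s$ and a subinterval of a long interval, of length $(N-1)/L^2$, on which $s(F-g)\ge B-\eta$.*

**Proof.** Let $M$ and $E$ be the maxima of $|g|$ and $|g-F|$ over the ends of long intervals.

Replacing $g$ by its chord between the first and last knots of a zone gives a spline with the same knots, so it cannot reduce the residual sum of squares. By (7) and the Cauchy–Schwarz inequality, the residuals between these two knots satisfy

$$\sum|e_i|\le(3D+1)(K+3\sqrt L+M)\le CL^3(1+M). \tag{10}$$

Let $z$ be an end of a long interval and $\phi$ the hat function at $z$. Let $I$ range over the one or two long intervals ending at $z$, and let $z_I$ be the other end of $I$. For any constant $t$ with $|t|\le K$, comparison of sums with integrals gives

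$$\sum_{i\in I}(g(i)-t)\phi(i)=\frac{|I|}{6}\bigl\{2(g(z)-t)+(g(z_I)-t)\bigr\}+O(1+M),$$

$$\Bigl|\sum_{i\in I}(F(i)-t)\phi(i)\Bigr|\le\frac{|I|}2\sup_I|F-t|+O(1).$$

The sets $\{\phi>v\}$ are intervals, so (7) gives $|\sum_{i\in I}\epsilon_i\phi(i)|\le C\sqrt{|I|L}$. Insert these estimates into the normal equation $\sum e_i\phi(i)=0$, using (10) for an adjacent short interval. Division by $\sum|I|/3\ge N^\theta/6$ yields

$$|g(z)-t|\le\tfrac12\max_I|g(z_I)-t|+\tfrac32\max_I\sup_I|F-t|+o(1)(1+M). \tag{11}$$

Taking $t=0$ gives $M\le3K+o(1)$. Hence $B\le4K+o(1)<A$.

Put $\omega=\omega(f;1/L)$, so that $\omega\le\eta/7$ for large $N$. Call a long interval *wide* if its length exceeds $(N-1)/L$. Let $B'$ be the supremum of $|F-g|$ over wide intervals, or zero if there are none.

Choose $z$ at which $E$ is attained. If $z$ is an end of a wide interval, then $E\le B'$. Otherwise (11), with $t=F(z)$, gives $E\le(E+\omega)/2+3\omega/2+o(1)$, and so $E\le4\omega+o(1)$. On a long interval which is not wide, $|F-g|\le E+\omega$. Therefore

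$$B\le\max\{B'+\omega,\ 5\omega+o(1)\}.$$

If $B>\eta$, it follows that $B'\ge B-\omega$. Take a point of a wide interval where $|F-g|\ge B'-1/L$, and a subinterval of length $(N-1)/L^2$ containing it. On this subinterval $F$ varies by at most $\omega$ and $g$ by at most $2M/L$. For one sign $s$ we thus have $s(F-g)\ge B-2\omega-o(1)\ge B-\eta$ there. □

A span which meets $(i,i+1)$ contains $[i,i+1]$. Hence (A2) implies that, at every step,

$$\text{each interval }[i,i+1)\text{ contains at most two knots of stage A.} \tag{12}$$

Call $\Delta_l$ *unsaturated* if some peak and some run point are each farther than $4D$ from $\Delta_l\cup\{1,N\}$. By (E3), this holds whenever some knot interval has length at least $2N^{\lambda+\theta}$.

**Lemma 2.** *Assume (7), (E1)–(E4), $\|f\|\le K$ and $\omega(f;0+)\le\eta/8$. If $\Delta_l$ is unsaturated, then stage A can make another step, all points of $\Delta_{l+1}$ lie in zones, and $l+1\le N^{1-\lambda+2\theta}$.*

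**Proof.** The predecessors of an unsaturated set are unsaturated. By induction we may therefore assume that $\Delta_l$ lies in zones, so that Lemma 1 applies. By (E1) and $B<A$, no long interval contains $D$ consecutive residuals of the same sign.

We first find two eligible clusters. A point farther than $4D$ from $\Delta_l\cup\{1,N\}$ lies in a long interval. Its cluster stays at distance at least $3D$ from that set, and so is eligible. In particular, a peak at such a point is an eligible one-point cluster whose mean is at least

$$m^*=\sqrt{2\lambda L}-A .$$

If $B\le\eta$, put $b=-\eta$ and take a run point farther than $4D$ from $\Delta_l\cup\{1,N\}$. If $B>\eta$, let $b$ be the largest element of $\Gamma$ not exceeding $B-\eta$, and apply (E2) in the middle third of the subinterval given by Lemma 1. In either case we obtain $d(b)$ consecutive residuals of one sign. They belong to an eligible cluster whose span has length at least

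$$\rho^*=d(b)-1\ge cL .$$

In either case, also, $b+2\eta\in\Gamma$ and $B\le b+2\eta$.

The span of the selected cluster lies in one knot interval. If that interval is short, the new knot is in a zone. Suppose that it is long, and let the cluster have $d<D$ points and absolute mean $m$. Its weight is at least $w=\max(am^*,a'\rho^*)>0$. Since $a\le w/m^*$ and $a'\le w/\rho^*$, we obtain an inequality free of the tuning parameters:

$$m/m^*+d/\rho^*\ge1. \tag{13}$$

If $d\le\sqrt L$, then (13) gives $m\ge(1-o(1))m^*$. Some index in the cluster has $|\epsilon_i|\ge m-A\ge(1-o(1))\sqrt{2\lambda L}$, and it is a candidate.

If $d>\sqrt L$, then (7) gives $m\le A+3L^{1/4}=o(m^*)$. By (13) and (8),

$$d\ge(1-o(1))\frac{\lambda L}{\psi(b)}\ge\frac{(1-\theta)\lambda L}{\psi(b+2\eta)} .$$

If $s$ is the sign of the cluster, then $s\epsilon_i\ge-B\ge-(b+2\eta)$ throughout it. Its first index is therefore a candidate.

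In both cases the new knot is within $D$ of a candidate. By (12) and (E4), the zones hold at most $(6D+2)N^{1-\lambda+\theta}\le N^{1-\lambda+2\theta}$ knots. □

**Proof of Theorem 1.** First fix $u\in(0,1/2)$ and put $l=\lfloor N^u\rfloor$. Let $\theta>0$ be sufficiently small in terms of $u$ and $r$. We apply Lemma 2 with two values of $\lambda$.

Take $\lambda=1-u-2\theta$. Any set of at most $l$ knots leaves a gap of length at least $(N-1)/(l+1)\ge2N^{\lambda+\theta}$, and so is unsaturated. Hence w.h.p. stage A reaches $l$ knots, all within $D$ of candidates. By (9), w.h.p. no candidate is within $2N^{\lambda-\theta}$ of the rescaled point $x_0$. In the original units,

$$\operatorname{dist}(x_0,\Delta_l)\ge N^{-u-3\theta}. \tag{14}$$

Next take $\lambda=1-u+3\theta$. If $\Delta_l$ were unsaturated, Lemma 2 would give $l+1\le N^{u-\theta}$, which is false. So w.h.p. it is saturated, and all its gaps are shorter than $2N^{\lambda+\theta}$. In the original units,

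$$H_l\le3N^{-u+4\theta}. \tag{15}$$

Keep this $\lambda$ and put $W=N^{1-u-u/r+7\theta}$, so that $N^{7\theta}\le W\le N^\lambda$. Take $\lfloor(N-1)/W\rfloor$ disjoint windows of length $W$ in $[1,N]$, and divide each into $2r+3$ equal parts. A part contains the complete pattern of a peak with probability at least $cWN^{-\lambda}L^{-3}$, independently of the other parts. The expected number of windows in which all $r+1$ even-numbered parts do so is at least

$$c\,NW^rN^{-(r+1)\lambda}L^{-3(r+1)}=c\,N^{(4r-3)\theta}L^{-3(r+1)}\to\infty .$$

By independence, w.h.p. such a window exists. The same holds for run points.

Since $\Delta_l$ is saturated, either every peak or every run point is within $4D$ of $\Delta_l\cup\{1,N\}$. The parts are longer than $8D$, so one of the two windows contains $r+1$ distinct internal knots. In the original units,

$$\min_j(\delta_{j+r}-\delta_j)\le2N^{-u(1+1/r)+7\theta}. \tag{16}$$

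Finally, take a grid $0=u_0<u_1<\dots<u_p=\kappa$ with spacing at most $\gamma/4$. Apply (14)–(16) at $u_1,\dots,u_p$ with $\theta<\gamma/20$, and let $\omega_0$ be the least of the finitely many resulting numbers $\eta/8$. The left-hand sides of (3)–(5) do not increase with $l$. For $N^{u_j}\le l\le N^{u_{j+1}}$, inequality (4) therefore follows from (14) at $u_{j+1}$. Inequalities (3) and (5) follow from (15) and (16) at $u_j$ if $j\ge1$, and are trivial if $j=0$. □

**Proof of Corollary 1.1.** The largest of the differences $\tau_{j+r}-\tau_j$ is at least $1/(k+1)\ge1/(2l)$. By (2), $\tau_{j+r}-\tau_j\le\delta_{j+r+n-2}-\delta_j$ for $1\le j\le k-r$. Apply (5) with $r+n-2$ and $\gamma/2$ in place of $r$ and $\gamma$. □

**The error of the fit.** Admissible knots have the following three properties.

* **(K1)** Their gaps are at most $(n-1)H_l$, since $\tau_{j+1}-\tau_j\le\delta_{j+n-1}-\delta_j$.
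* **(K2)** At most $n-2$ of them lie in $(\delta_i,\delta_{i+1})$, since $\tau_j$ can lie there only if $i-n+3\le j\le i$.
* **(K3)** In rescaled units, $\tau_{j+n+2}-\tau_j\ge\delta_{j+n+2}-\delta_{j+n-2}>1$, by (12).

Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the vectors of values of the splines of order $n$ with given knots. However these knots depend on the data,

$$N\cdot\mathrm{MSE}=|f-\Pi f|_2^2+|\Pi\epsilon|_2^2. \tag{17}$$

Because of this dependence, the last term need not have a chi-squared distribution. We bound it for all knots at once.

**Lemma 3.** *Let $n\ge2$ and $\gamma>0$. W.h.p. the following hold simultaneously for all $k$ and all sets of $k$ internal knots.*

*(i) $|\Pi\epsilon|_2^2\le C(k+1)L$.*

*(ii) If $k\ge N^\gamma$, the knots are distinct, and $\tau_{j+n+2}-\tau_j>1$ for $1\le j\le k-n-2$, then $|\Pi\epsilon|_2^2\ge kN^{-\gamma}$.*

**Proof.** (i) On each of the at most $N^2$ sets of consecutive indices, project $\epsilon$ onto the polynomials of degree less than $n$. The squared norm is chi-squared with at most $n$ degrees of freedom, so w.h.p. all these squared norms are at most $CL$. The spline space lies in an orthogonal sum of at most $k+1$ such spaces.

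(ii) *Step 1: contacts with lines.* Put

$$U(x)=\sum_{i=1}^N\epsilon_i(x-i)_+,$$

and let $S(x)=\sum_{1\le i\le\min(x,N)}\epsilon_i$ be its right derivative. For an integer $1\le h\le N$ and a linear function $q$, call a multiple $z\in[0,N]$ of $h$ a *contact* if

$$|S(z)-q'|\le Lh^{1/2},\qquad|U(z)-q(z)|\le Lh^{3/2}. \tag{18}$$

We claim that w.h.p. no pair $(h,q)$ has more than $L^5$ contacts.

Under (7), a line with a contact has slope and intercept at most $N^2$ in absolute value. Round both to multiples of $N^{-2}$. This leaves at most $9N^8$ lines and preserves (18) with $2L$ in place of $L$. Fix $h$ and one of these lines, and use this relaxed notion of contact.

Given the $\epsilon_i$ with $i\le z$, the pair $(S,U)$ at $z+p\le N$ is Gaussian. For an integer $p\ge2$, its covariance determinant is $p^2(p^2-1)/12\ge p^4/16$, so its density is at most $p^{-2}$. The conditional probability of a contact at $z+jh$ is thus at most $16L^2/j^2$. The sum of these bounds over $j\ge L^3$ is at most $32/L$.

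From more than $L^5$ contacts we can select $\lceil L\rceil+1$ whose successive distances are at least $L^3h$. By successive conditioning, such a sequence exists with probability at most $(N+1)(32/L)^{\lceil L\rceil}$. This is smaller than any power of $1/N$, so a union bound proves the claim. From now on we assume the claim and (7).

*Step 2: test splines.* Split the knots into consecutive groups of $n+3$, discarding any remainder. The convex hull of each group has length between 1 and $N$. For some $h_0\in\{1,2,4,\dots\}$, at least $ck/L$ groups have hull length in $[h_0,2h_0)$. Retain only these groups.

For a group $G$, let $\nu_G$ be the probability measure whose density is proportional to the B-spline of order $n-1$ on its first $n$ knots. Define $\mu_G$ similarly from the B-spline of order $n-2$ on its first $n-1$ knots, taking the point mass at the first knot if $n=2$. Let $z_G$ be the mean of $\mu_G$. Then

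$$T_G(x)=\nu_G([x,\infty)),\qquad Y_G(x)=\int(z-x)_+\,d\mu_G(z)$$

are splines of order $n$ with knots in $G$. They vanish to the right of $G$, and equal $1$ and $z_G-x$, respectively, to its left. For two groups $G$ and $G'$, the splines

$$v_1=T_{G'}-T_G,\qquad v_2=Y_{G'}-Y_G-(z_{G'}-z_G)T_G$$

therefore vanish outside the hull of $G\cup G'$. If that hull has length at most $H$, then $|v_1|_2\le CH^{1/2}$ and $|v_2|_2\le CH^{3/2}$. With $q_G(x)=\int U\,d\mu_G+(x-z_G)\int S\,d\nu_G$, we have

$$\langle\epsilon,v_1\rangle=\int(S-q_G')\,d\nu_{G'},\qquad\langle\epsilon,v_2\rangle=\int(U-q_G)\,d\mu_{G'}. \tag{19}$$

*Step 3: counting.* Put $Q=\lceil N^{\gamma/4}\rceil$. Call a batch of consecutive retained groups *quiet* if $|\langle\epsilon,v\rangle|\le Q^{-3/2}|v|_2$ for every $v$ in the spline space which vanishes outside the hull of the batch. We bound the size of a quiet batch.

The *cells* of level $j$ are the intervals $[ph,(p+1)h)$, where $p$ is an integer and $h=h_0Q^j$. A cell is *occupied* if a group of the batch starts in it. At most one group starts in a cell of level zero.

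Consider an occupied cell of length $Qh$, with $h=h_0Q^j\le N$, and fix a group $G$ of the batch starting in it. Let $[z,z+h)$ be an occupied subcell, in which the group $G'$ starts. Then $G'\subset[z,z+3h]$, and we may take $H=3Qh$ in Step 2. Since the batch is quiet, the integrals in (19) are $O(h^{1/2})$ and $O(h^{3/2})$, respectively.

By (7), $S$ varies by at most $C\sqrt{hL}$ on $[z,z+3h]$. It follows first that $|S-q_G'|\le C\sqrt{hL}$ on this interval, and then that $|U-q_G|\le Ch^{3/2}\sqrt L$ there. So $z$ is a contact of $(h,q_G)$. By Step 1, the cell has at most $L^5$ occupied subcells.

The first level at which a single cell covers $[0,N]$ is at most $4/\gamma+1$. A quiet batch therefore has at most $L^{20/\gamma+5}$ groups.

Divide the retained groups into batches of $\lfloor L^{20/\gamma+5}\rfloor+1$, discarding any remainder. Since $k\ge N^\gamma$, there are at least $kL^{-C}$ batches. None is quiet, so each supports a spline $v$ with $\langle\epsilon,v\rangle^2>Q^{-3}|v|_2^2$. These splines have disjoint supports. Bessel's inequality gives $|\Pi\epsilon|_2^2\ge kL^{-C}Q^{-3}\ge kN^{-\gamma}$. □

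**Proof of Corollary 1.2.** The uniform distance of $f\in C^n[0,1]$ from the splines of order $n$ on a mesh with largest gap $h$ is at most $C_nh^n\|f^{(n)}\|$ (de Boor 2001, Chapter XII). By (17), (K1) and Lemma 3(i), w.h.p. $\mathrm{MSE}\le CH_l^{2n}+ClL/N$. Apply (3) with $\gamma/(4n)$ in place of $\gamma$. □

The last lemma shows that the $n-2$ knots which stage B can move into a gap are too few to resolve a singularity, even if they nearly coalesce.

**Lemma 4.** *Let $f$ satisfy (6), or let it have unequal one-sided limits at $x_0$, in which case put $\alpha=0$. Let $h=h_N\to0$ with $Nh\to\infty$. There is $c>0$ such that, for large $N$, every spline $g$ of order $n$ with simple knots, at most $n-2$ of them in $[x_0-h,x_0+h]$, satisfies $|f-g|_2^2\ge cNh^{2\alpha+1}$.*

**Proof.** Suppose that, along a subsequence, there are such splines with $|f-g|_2^2=o(Nh^{2\alpha+1})$. If $\alpha>0$, put

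$$\tilde g(v)=h^{-\alpha}\{g(x_0+hv)-f(x_0)-c_1hv\},\qquad p(v)=c_0|v|^\alpha .$$

If $\alpha=0$, put $\tilde g(v)=g(x_0+hv)$ and $p(v)=f(x_0\pm)$ for $\pm v>0$. The mean square of $\tilde g-p$ over the transformed design points in $[-1,1]\setminus\{0\}$ tends to zero. The spacing of these points also tends to zero.

Divide each of $(-1,0)$ and $(0,1)$ into $n-1$ equal open intervals. Along a further subsequence, one fixed interval $I_-$ on the left and one fixed interval $I_+$ on the right contain no knot. On these, $\tilde g$ equals polynomials $q_-$ and $q_+$ of degree less than $n$. The normalized discrete Gram matrices of the monomials on $I_\pm$ converge to positive definite matrices, so the coefficients of $q_\pm$ are bounded. Passing to a subsequence again, $q_\pm$ converge to polynomials which equal $p$ on $I_\pm$.

For $\alpha\notin\{0,1\}$ this is impossible. For $\alpha\in\{0,1\}$ it gives $q_+-q_-\to c'v^\alpha$ with $c'\ne0$.

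Let $v_i$ be the knots of $\tilde g$ in $[-1,1]$. Choose a monic polynomial $\pi$ of degree $n-1-\alpha$ whose zeros lie in $[-1,1]$ and include all the $v_i$. For polynomials $q$ of degree less than $n$, put

$$\Lambda(q)=\sum_{j=0}^{n-1}(-1)^jq^{(j)}(v)\,\pi^{(n-1-j)}(v).$$

Differentiation shows that this expression does not depend on $v$. Evaluating it at $v_i$ gives $\Lambda((v-v_i)^{n-1})=0$. Since $q_+-q_-$ is a linear combination of these powers, $\Lambda(q_+-q_-)=0$. Evaluating it at zero shows that the functionals $\Lambda$ are uniformly bounded and that $|\Lambda(v^\alpha)|=(n-1-\alpha)!$. This contradicts $q_+-q_-\to c'v^\alpha$. □

**Proof of Theorem 2(i) and Theorem 3.** Let $0<\zeta<\min(\gamma/5,1/10)$. For Theorem 2(i), put $u=1/(2\alpha+2)$. For Theorem 3, put $\alpha=0$ and $u=1/2-\zeta$. In both cases $\zeta<u<1/2$ and $1-(2\alpha+1)u\ge u$. Apply Theorem 1 with $\kappa=u$, $r=1$ and $\zeta$ in place of $\gamma$. This also fixes $\omega_0$ in Theorem 3.

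By (4), w.h.p. no $\Delta_l$ with $l\le N^u$ meets $[x_0-h,x_0+h]$, where $h=N^{-u-\zeta}/2$. For these $l$, property (K2), Lemma 4 and (17) give

$$N\cdot\mathrm{MSE}\ge cNh^{2\alpha+1}\ge cN^{u-4\zeta}.$$

For every $l>N^u$ we have $k\ge N^u/2$. By (K3), Lemma 3(ii) with $\zeta$ in place of $\gamma$, and (17), w.h.p. all these $l$ satisfy

$$N\cdot\mathrm{MSE}\ge\tfrac12N^{u-\zeta}.$$

Both bounds are uniform over admissible knots. Hence w.h.p. $R_N\ge cN^{u-1-4\zeta}$, which proves both assertions. □

**Proof of Theorem 2(ii).** Put $h=n^2N^{\gamma/5}/l$. We may assume that $\gamma$ is so small that $h\to0$. By (3) and (K1), w.h.p. every B-spline on every admissible set of knots has support of length at most $h$.

Let $V[f]$ be Schoenberg's variation diminishing approximation on these knots. It reproduces linear functions, and $V[f](x)$ is a convex combination of values of $f$ at points within $h$ of $x$. Hence $|f-V[f]|(x)\le Ch^\alpha$ if $\operatorname{dist}(x,Z)<2h$. Elsewhere, Taylor's formula gives $|f-V[f]|(x)\le Ch^2\operatorname{dist}(x,Z)^{\alpha-2}$. Since $Nh\ge1$ and $\alpha\le3/2$,

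$$\frac1N|f-V[f]|_2^2\le Ch^{2\alpha+1}+Ch^4\int_h^1t^{2\alpha-4}\,dt\le Ch^{2\alpha+1}L .$$

By (17) and Lemma 3(i), w.h.p.

$$\mathrm{MSE}\le CL\,(h^{2\alpha+1}+l/N)\le CL\,N^{-\frac{2\alpha+1}{2\alpha+2}+\frac{4\gamma}5},$$

which gives the assertion. □

**Proof of Corollary 2.1.** At a jump of $f'$, condition (6) holds with $\alpha=1$ and $c_0=(f'(x_0+)-f'(x_0-))/2$. The assumptions of Theorem 2(ii) hold with $\alpha=1$ and with $Z$ the set of break points. Apply both parts of Theorem 2 for arbitrary $\gamma>0$. □
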